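\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage}
\usepackage[square,numbers,sort]{natbib}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\Db}{{\cal D}}
\newcommand{\Tab}{{\cal T}}
\newtheorem{corol}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\DeclareMathOperator{\op}{op}

\begin{document}
\title{The VC-Dimension of SQL Queries:\\ Sharp Asymptotics and Optimal Sample Sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the Vapnik-Chervonenkis dimension of select-join queries up to
lower-order terms. Consider queries on $u$ tables of $m$ columns, with at most
$b$ clauses in each selection predicate and at most $u-1$ join conditions.
Riondato, Akdere, \c{C}etintemel, Zdonik, and Upfal bounded their VC-dimension
by $O(u^2mb\log(2mb)\log(2umb))$. We prove that for $m\ge2$ its worst-case value
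is
\[
ub\log_2(umb)+(u-1)\log_2(um^2)\pm O\bigl(ub\log\log(4umb)\bigr),
\]
with explicit constants and with no assumption on the relative sizes of the
parameters. For $m=1$ the same formula holds with $u$ in place of $umb$. If all
joins are equijoins, the second term becomes $2(u-1)\log_2m$. We also show that
the resulting sample size for selectivity estimation is optimal, up to an
absolute constant, among all estimators based on uniform samples of the tables.
\end{abstract}

\section{Introduction}\label{sec:intro}
A query optimizer chooses among execution plans by predicting how many tuples
each intermediate operation will produce. One way to make these predictions is to
draw a random sample of the database once, and to evaluate every later query on
it. The sample must then be accurate for a whole class of queries at the same
time, and a sufficient size is proportional to the VC-dimension of the class.
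Riondato et al.~\cite{RACZU} developed this approach for the class $Q_{u,m,b}$ of
queries with $u$ selections and $u-1$ joins, where each selection combines $b$
clauses on $m$ columns. Their main theorem is the bound
\begin{equation}\label{eq:old}
VC(Q_{u,m,b})\le 12u^2(m+1)b\log((m+1)b)\,\log\bigl(3u^2(m+1)b\log((m+1)b)\bigr).
\end{equation}

In this work we find the true value, including the leading constant. Logarithms
are in base $2$ throughout. Let $W=umb$ if $m\ge2$ and $W=u$ if $m=1$. Our main
result (Thm.~\ref{thm:main}) is that the largest VC-dimension of $Q_{u,m,b}$ over
all databases equals
\[
ub\log W+(u-1)\log(um^2)\pm O(ub\log\log 4W).
\]
Thus each clause contributes about $\log W$ points to a shattered set, and each
join about $\log(um^2)$. The relative error tends to zero as $W\to\infty$,
whichever parameters grow. Our explicit upper bound is smaller
than~\eqref{eq:old} by a factor of at least $u(m+1)\log((m+1)b)$, for all values
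of the parameters (see Table~\ref{tab:values}). We obtain an equally sharp formula
for equijoins (Thm.~\ref{thm:equi}).

Most of the work lies in the lower bound. Counting suggests that a clause can
carry $\log u+\log m+\log b$ bits. To attain this, the \emph{same} clause must
encode $\log u$ bits by the table on which it is placed, $\log m$ bits by the
column it reads, and $\log b$ bits by its position in the predicate. In addition,
nearly every table must use nearly all of its clauses, and the joins must encode
further bits without disturbing the selections. We give one construction that
meets all of these requirements.

A large VC-dimension does not by itself force a large sample in this application.
The usual lower bounds place an arbitrary distribution on a shattered set, whereas
selectivity is measured under a product distribution on the tables. We therefore
give a separate argument (Thm.~\ref{thm:sample}), which shows that
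$\Theta(\varepsilon^{-2}(ub\log 2W+\log\frac1\delta))$ sampled tuples per table
are necessary and sufficient for error $\varepsilon$ with probability $1-\delta$.

\paragraph{Outline.} Sect.~\ref{sec:prevwork} discusses earlier results and the
ideas we borrow from them. Sect.~\ref{sec:prelim} fixes the model and the
notation. The VC-dimension is determined in Sect.~\ref{sec:vc}, and the optimal
sample size in Sect.~\ref{sec:sel}. Sect.~\ref{sec:concl} lists what remains open.

\section{Related Work}\label{sec:prevwork}
Roy~\cite{Roy} used a VC-type complexity measure to estimate the selectivities of
a class of selection queries from one sample. Riondato et al.~\cite{RACZU} proved
explicit bounds for classes with joins, and showed how to obtain a uniform sample
of the Cartesian product from samples of the tables. Hu et al.~\cite{Hu} later
proved that bounded VC-dimension also makes selectivity functions learnable.

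Upper bounds for composed classes are usually proved by multiplying the numbers of
patterns of the components, as in Blumer et al.~\cite{BEHW} and van der Vaart and
Wellner~\cite{VW}. Applied directly to the clauses of a query, this method already
improves~\eqref{eq:old} to $O(ub\log(2umb))$, and we regard that bound as
folklore. Leboeuf et al.~\cite{LLM} proved a bound of the same form for decision
trees. Our upper bounds use this method, with the additional care needed to get
the leading constant and to handle one-column tables and equijoins.

Lower bounds are known for some special cases. Gey~\cite{Gey} showed that a single
threshold on one of $m$ columns has VC-dimension asymptotic to $\log m$. Eisenstat
and Angluin~\cite{EA} showed that $k$-fold unions can increase the VC-dimension by
a factor of order $k\log k$. Csik\'os, Kupavskii, and Mustafa~\cite{CKM} proved
this for half-spaces in dimension at least four. Their proof goes through unions
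of orthants, and so gives $\Omega(b\log b)$ for one table with at least four
columns. The closest work to ours is that of Gillibert, Lachmann, and
M\"ullner~\cite{GLM}, who proved that boxes on the $u$-dimensional torus have
VC-dimension $(1+o(1))u\log u$. These boxes are particular join-free queries with
$m=1$ and $b=2$.

Our construction uses two earlier ideas. The first is the \emph{extraction
property} of~\cite{GLM}; Lemma~\ref{lem:extract} is a version of their Lemma~4.4,
which we reprove with the parameters we need. The second is Lupanov's
device~\cite{Lupanov} of collecting the equal rows of a narrow Boolean matrix, so
that each row pattern is paid for only once.

Uniform estimation under product distributions is not governed by the VC-dimension
in general; see Holzman, Moran, and Shlimovich~\cite{HMS}. Our lower bound on the
sample size applies the standard testing method~\cite[Chap.~2]{Tsy} to a suitable
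family of databases.

We know of no earlier result that gives the order of the VC-dimension of
$Q_{u,m,b}$ in all three parameters, its leading constant, or the contribution of
the joins.

\section{Preliminaries}\label{sec:prelim}
Let $u,m,b$ be positive integers and write $[n]=\{1,\dots,n\}$. A database consists
of tables $\Tab_1,\dots,\Tab_u$. Each table is a finite nonempty multiset of tuples
with $m$ columns, whose values lie in a totally ordered domain. Our constructions
use integer values.

\begin{defn}
A \emph{clause} on $\Tab_i$ is a condition $\Tab_i.C\op a$, where $C$ is a column,
$a$ is a constant, and $\op\in\{<,>,\le,\ge,=,\ne\}$. A \emph{predicate of size at
most $b$} on $\Tab_i$ is either the constant true or a formula over \texttt{AND},
\texttt{OR}, \texttt{NOT} with at most $b$ occurrences of clauses on $\Tab_i$.
\end{defn}

Negations can be pushed into the clauses without changing the size.

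\begin{defn}
A \emph{join condition} has the form $\Tab_i.C\op\Tab_j.C'$ with $i\ne j$ and $\op$
as above. A query in $Q_{u,m,b}$ consists of a predicate of size at most $b$ on each
table and of at most $u-1$ join conditions. Its \emph{output} is the set of elements
of $X=\Tab_1\times\dots\times\Tab_u$ that satisfy all of them; the other elements
are \emph{rejected}. Its \emph{selectivity} is the size of the output divided by
$|X|$. The subclass in which every join condition is an equality is $Q^=_{u,m,b}$.
\end{defn}

These conventions follow Definition~1 and Lemmas~5 and~7 of~\cite{RACZU}. In
particular, $m$ is the number of columns of a table that are available to the class.
Other ways of reading $m$ and $b$ are treated at the end of Sect.~\ref{sec:general}.

We use the following notation throughout:
\[
\beta=\begin{cases}b&\text{if }m\ge2,\\ 1&\text{if }m=1,\end{cases}
\qquad W=um\beta,\qquad \lambda=\log(4W)\ge2 .
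\]

\subsection{VC-Dimension}
\begin{defn}
Let $R$ be a family of subsets of a set $X$. A set $A\subseteq X$ is
\emph{shattered} if every subset of $A$ has the form $A\cap r$ with $r\in R$. The
\emph{VC-dimension} of $(X,R)$ is the largest size of a shattered set.
\end{defn}

Let $V(u,m,b)$ be the maximum, over all databases, of the VC-dimension of the family
of outputs of $Q_{u,m,b}$. Define $V^=(u,m,b)$ in the same way for $Q^=_{u,m,b}$.

We view an element of $X$ as a $u\times m$ array of values and call it a
\emph{point}. Any finite set of arrays lies in the product of its $u$ projections.
To prove a lower bound it therefore suffices to list arrays so that every sublist is
exactly the part rejected by some query; the listed arrays are then automatically
distinct. For upper bounds we count \emph{patterns}, that is, the vectors of truth
values that conditions take on a given list. We use the inequality
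$\sum_{i\le d}\binom ni\le(en/d)^d$ for $1\le d\le n$.

The link with sampling is the following result~\cite{Tal,LLS}.

\begin{thm}\label{thm:approx}
There is an absolute constant $c_0$ with the following property. Let $X$ be finite,
let $(X,R)$ have VC-dimension at most $d$, where $d\ge1$, and let
$0<\varepsilon,\delta<1$. Draw $s\ge c_0\varepsilon^{-2}(d+\log\frac1\delta)$
independent uniform elements of $X$. With probability at least $1-\delta$, for every
$r\in R$ the fraction of the draws that lie in $r$ is within $\varepsilon$ of
$|r|/|X|$.
\end{thm}

\section{The VC-dimension of Classes of Queries}\label{sec:vc}
We treat selections first and joins second. In each case we count the patterns and
then build a shattered set of nearly matching size. The two constructions are
combined in Sect.~\ref{sec:general}.

\subsection{Select Queries}
\begin{lemma}\label{lem:selcount}
On a list of $N\ge b$ tuples of one table, the predicates of size at most $b$ have at
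most $(32m\beta N/b)^b$ patterns.
\end{lemma}

\begin{proof}
Let $m\ge2$. Among the at most $N$ values occurring in a column, a clause accepts an
initial segment, a final segment, one value, or all values but one. So the clauses
have at most $4mN$ patterns, counting the two constant patterns. By repeating a
clause we may assume that a formula has exactly $b$ leaves. There are at most
$4^{b-1}$ binary trees with $b$ leaves and $2^{b-1}$ choices of connectives. The total
is at most $(32mN)^b$, as required.

Let $m=1$, and let $n\le N$ distinct values occur in the list. For each clause, one of
these values $v$ is such that the clause is constant on the occurring values below
$v$ and constant on those above $v$. Indeed, take $v$ equal to the constant of the
clause if it occurs, and adjacent to it otherwise. A pattern is therefore determined
by a set of $\min(b,n)$ marked values and by at most $2b+1$ truth values, one for each
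marked value and each gap. The total is at most
$2^{2b+1}\binom Nb\le(8eN/b)^b\le(32N/b)^b$.
\end{proof}

The next lemma, adapted from~\cite{GLM}, lets us encode information in the choice of
a table while keeping nearly all the tables in use.

\begin{lemma}\label{lem:extract}
There are integers $K\ge(1-2/\lambda)u$ and $r\ge0$, with
$\log u-2\log\lambda-3\le r\le\log u$, and sets $E(g,i)\subseteq[r]$ for $g\in[K]$,
$i\in[u]$, with the following property. For all $S_1,\dots,S_K\subseteq[r]$ there is
an injection $\tau:[K]\to[u]$ such that $E(g,\tau(g))=S_g$ for every $g$.
\end{lemma}

\begin{proof}
If $u<3\lambda^2$, take $r=0$ and $K=u$. Otherwise take
$r=\lfloor\log(u/(3\lambda^2))\rfloor$ and $K=u-\lceil u/\lambda\rceil$. These values
satisfy the stated inequalities. Choose the sets $E(g,i)$ independently and
uniformly.

If the property fails, Hall's theorem gives a set $J\subseteq[K]$ of some size
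$j\ge1$, a set $I\subseteq[u]$ of size $j-1$, and sets $S_g$ for $g\in J$, such that
$E(g,i)\ne S_g$ whenever $g\in J$ and $i\notin I$. For each $j$ there are at most
$u^{3j}$ such choices, since $2^r\le u$. At least $u/\lambda$ indices lie outside $I$,
so each choice has probability at most $(1-2^{-r})^{ju/\lambda}\le e^{-3\lambda j}$.
As $e^\lambda\ge4u$, the failure probability is at most $\sum_{j\ge1}64^{-j}<1$.
\end{proof}

We now give the main construction. It is convenient to describe the tuples that a
selection rejects by a formula $\psi_i$, so that the predicate on $\Tab_i$ is
$\neg\psi_i$. An empty disjunction is false and an empty conjunction is true.

\begin{lemma}\label{lem:sellow}
There is a set $A$ of integer points with
\[
|A|\ge ub\,(\log W-4\log\lambda-8)
\]
such that, for every $S\subseteq A$, there are formulas $\psi_i$ on $\Tab_i$,
$i\in[u]$, each with at most $b$ clauses, for which:
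\begin{enumerate}
\item a point of $A$ satisfies at least one $\psi_i$ if and only if it belongs to $S$;
\item each $\psi_i$ is false on every tuple whose entries are all at most $0$.
\end{enumerate}
\end{lemma}

The points form about $ub$ groups of about $\log W$ points each. Apart from a few
shared clauses, one clause will select an arbitrary subset of a group.

\begin{proof}
\emph{Parameters.} Take $K$, $r_1=r$, and $E$ from Lemma~\ref{lem:extract}, and put
\[
r_2=\lfloor\log\max(1,m-1)\rfloor,\qquad
r_3=\max\bigl(0,\lfloor\log(\beta/\lambda^2)\rfloor\bigr),\qquad
c=b-r_32^{r_3}.
\]
Then $\log m-1\le r_2\le\log m$ and $\log\beta-2\log\lambda-1\le r_3\le\log\beta$. If
$r_3>0$, then $m\ge2$ and $r_32^{r_3}\le\lambda\cdot b/\lambda^2$. So in all cases
$c\ge(1-1/\lambda)b$. The sum $k=r_1+r_2+r_3$ satisfies
\begin{equation}\label{eq:k}
\log W-4\log\lambda-5\le k\le\lambda .
\end{equation}
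Partition $[k]$ into sets $P_1=[r_1]$, $P_2$, $P_3$ of sizes $r_1,r_2,r_3$.

Extend $E(g,i)$ to all $g\in[cK]$ periodically, with period $K$ in $g$. Apply
Lemma~\ref{lem:extract} to each of the $c$ periods. For any prescribed subsets of
$P_1$, one for each $g\in[cK]$, we obtain a map $\tau:[cK]\to[u]$ that takes each
value at most $c$ times and for which $E(g,\tau(g))$ is the prescribed subset.

\emph{The points.} In each table choose $2^{r_2}$ columns and name them $C_G$, for
$G\subseteq P_2$. If $r_3>0$, at least one column remains, and we name it $C_*$. There
is one point for each pair $(g,p)\in[cK]\times[k]$. Its tuple in $\Tab_i$ has the
entries
\[
C_G=\begin{cases}g&\text{if }p\in E(g,i)\cup G\cup P_3,\\0&\text{otherwise,}\end{cases}
\qquad\qquad C_*=p ,
\]
and $0$ in all other columns. By~\eqref{eq:k}, the number of points is
\[
cKk\ge(1-3/\lambda)\,ubk\ge ub(k-3)\ge ub(\log W-4\log\lambda-8).
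\]

\emph{The formulas.} Given $S$, let $S_g=\{p:(g,p)\in S\}$. Choose $\tau$ as above with
$E(g,\tau(g))=S_g\cap P_1$ for all $g$, and set
\[
\psi_i=\bigvee_{F\subseteq P_3}\Biggl[\;
\bigwedge_{p\in P_3\setminus F}(\Tab_i.C_*\ne p)\ \wedge
\bigvee_{\substack{g:\ \tau(g)=i\\ S_g\cap P_3=F}}(\Tab_i.C_{S_g\cap P_2}=g)\Biggr],
\]
omitting the terms whose inner disjunction is empty. This formula has at most
$r_32^{r_3}$ clauses on $C_*$ and at most $c$ other clauses, hence at most $b$ in all.
It can be true only if some entry equals some $g\ge1$, which proves the second claim.

For the first claim, fix $g$ and let $i=\tau(g)$. The clause
$\Tab_i.C_{S_g\cap P_2}=g$ holds at the point $(g',p)$ exactly when $g'=g$ and
\[
p\in(S_g\cap P_1)\cup(S_g\cap P_2)\cup P_3 .
\]
The conjunction that accompanies this clause removes the positions in
$P_3\setminus S_g$ and no others. Together they hold exactly on $\{g\}\times S_g$.
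The union of these sets over all $g$ is $S$.
\end{proof}

\subsection{Join Queries}
\begin{lemma}\label{lem:joincount}
On a list of $N$ points, the conjunctions of at most $u-1$ join conditions have at
most $(9um^2)^{u-1}$ patterns. If $N\ge2u$, those that use only equalities have at
most $(8mN/u)^{2(u-1)}$ patterns.
\end{lemma}

\begin{proof}
Assume $u\ge2$, the case $u=1$ being trivial. Up to exchanging the two sides, there are
$6\binom u2m^2=3u(u-1)m^2$ join conditions. So there are at most $(3eum^2)^{u-1}$ sets
of at most $u-1$ of them.

For equalities we use a spanning-set argument, familiar from intersection-closed
classes~\cite{HSW}. Put $z=2(u-1)\ge u$. Given a conjunction of equalities, let $Y$ be
the set of listed points that satisfy it. Among the $um$ columns of the database,
choose a set $Z$ of $\min(z,um)$ columns that contains all those mentioned in the
conjunction. There are at most $(em)^z$ possibilities for $Z$.

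For a set $Y'$ of points, let $\Pi(Y')$ be the partition of $Z$ in which two columns
share a block when they agree at every point of $Y'$. Scan $Y$, keeping a point only if
it strictly refines the partition given by the points kept so far. This yields
$Y'\subseteq Y$ with $|Y'|\le z$ and $\Pi(Y')=\Pi(Y)$. Every point of $Y$ is constant
on each block of $\Pi(Y)$. Conversely, a listed point that is constant on each block
lies in $Y$, because the two columns of each equality share a block. Hence $(Z,Y')$
determines $Y$, and the number of patterns is at most $(em)^z(eN/z)^z\le(8mN/u)^z$.
\end{proof}

The first count is nearly attained, even by queries whose joins connect all the
tables.

\begin{lemma}\label{lem:joinlow}
There are a set of tables, called \emph{hubs}, and a set $B$ of points with entries in
$\{-2,-1,0\}$, such that
\[
|B|\ge(u-1)\log(um^2)-u(\log\lambda+5)
\]
and every subset of $B$ is exactly the part of $B$ rejected by some $u-1$ join
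conditions. These conditions form a spanning tree on the tables, and each has the form
$\Tab_i.C<\Tab_j.C'$, where $\Tab_j$ is a hub and $\Tab_i$ is not.
\end{lemma}

\begin{proof}
For $u=1$ take $B=\emptyset$. Otherwise let $r=\max(0,\lfloor\log(u/\lambda)\rfloor)$
and $t=\lfloor\log m\rfloor$. Choose $2^r$ hubs. If $r\ge1$, choose one more table as a
\emph{connector}. Call the remaining tables \emph{spokes}; there are at least
$u-1-u/\lambda$ of them.

Take disjoint sets $P'$ and $P''$ of sizes $r+t$ and $t$. Choose $2^t$ columns in each
hub, and name these $2^{r+t}$ columns $H_G$, for $G\subseteq P'$. In each spoke $g$
choose $2^t$ columns and name them $C_{g,F}$, for $F\subseteq P''$. There is one point
$(g,p)$ for each spoke $g$ and each $p\in P'\cup P''$. At this point:
\begin{itemize}
\item $H_G=-1$ if $p\in G\cup P''$, and all other entries in the hubs are $0$;
\item $C_{g,F}=-1$ if $p\in P'\cup F$, and all other entries outside the hubs are $-2$.
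\end{itemize}
The condition $C_{g,F}<H_G$ fails only when both sides are $-1$. This happens exactly at
the points $(g,p)$ with $p\in(G\cup P'')\cap(P'\cup F)=G\cup F$. One condition per spoke
therefore rejects any prescribed subset of $B$. If there is a connector, join it to
each hub by a condition of the stated form; such conditions hold on all of $B$. The
result is a spanning tree.

Finally, $k=r+2t$ satisfies $\log(um^2)-\log\lambda-3\le k\le2\lambda$, and
$|B|\ge(u-1-u/\lambda)k\ge(u-1)k-2u$.
\end{proof}

\subsection{General Queries}\label{sec:general}
We can now state and prove the main result.

\begin{thm}\label{thm:main}
Let $\Phi=ub\log W+(u-1)\log(um^2)$. For all positive integers $u,m,b$,
\[
\Phi-ub(5\log\lambda+13)\ \le\ V(u,m,b)\ \le\ \Phi+ub(\log\lambda+12).
\]
In particular $V(u,m,b)=(1+o(1))\Phi$ as $W\to\infty$, uniformly in the parameters. The
lower bound holds even if the joins must form a spanning tree on the tables.
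\end{thm}

\begin{proof}
\emph{Upper bound.} Suppose that $N$ points are shattered, and put $x=N/(ub)$ and
$\varphi=\Phi/(ub)$. We may assume $x\ge2$. The pattern of a query is determined by the
patterns of its $u$ predicates and of its joins. By Lemmas~\ref{lem:selcount}
and~\ref{lem:joincount},
\begin{equation}\label{eq:count}
2^N\le(32Wx)^{ub}\,(9um^2)^{u-1}.
\end{equation}
Taking logarithms and dividing by $ub$ gives $x-\log x\le y$, where $y=\varphi+8.2$. The
function $x-\log x$ is increasing for $x\ge2$. At $x=y+\log(2y)$ it is at least $y$,
because $\log(2y)\le y$. Hence $x\le y+\log(2y)$. Since $um^2\le W^2$, we have
$\varphi\le3\log W$, and so $y\le4.1\lambda$. Therefore
\[
x\le\varphi+8.2+\log(8.2\lambda)\le\varphi+\log\lambda+12 .
\]

\emph{Lower bound.} Take $A$ from Lemma~\ref{lem:sellow}, and $B$ and the hubs from
Lemma~\ref{lem:joinlow}. For every hub $\Tab_i$, add a large positive integer $L$ to all
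the entries that points of $A$ have in $\Tab_i$, and to all the constants in the formulas
$\psi_i$. Both claims of Lemma~\ref{lem:sellow} remain true. If $L$ is large enough, every
point of $A$ now satisfies every join condition of the form used in
Lemma~\ref{lem:joinlow}. The entries of the points of $B$ are at most $0$, so these points
satisfy all the predicates $\neg\psi_i$.

We can thus reject any subset of $A$ by the selections and, independently, any subset of
$B$ by the joins. This shatters
\[
|A|+|B|\ge\Phi-ub(4\log\lambda+8)-u(\log\lambda+5)\ge\Phi-ub(5\log\lambda+13)
\]
points. The asymptotic statement follows from $\Phi\ge ub\log W$.
\end{proof}

The upper bound in Thm.~\ref{thm:main} is at most
\begin{equation}\label{eq:simple}
ub(3\lambda+\log\lambda+6)\le7ub\lambda .
\end{equation}
The last logarithm in~\eqref{eq:old} is at least $\log(3W)\ge\frac34\lambda$. This gives
the improvement by a factor of at least $u(m+1)\log((m+1)b)$ claimed in the introduction.

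\begin{table}[ht]
\centering
\begin{tabular}{|ccc|c|c|}
\hline
$u$&$m$&$b$&Bound~\eqref{eq:old}, rounded&Upper bound of Thm.~\ref{thm:main}\\
\hline
4&2&4&$9.1\cdot10^4$&328\\
4&8&8&$1.2\cdot10^6$&770\\
8&16&16&$3.2\cdot10^7$&3494\\
\hline
\end{tabular}
\caption{Values of the two bounds on the VC-dimension}\label{tab:values}
\end{table}

For equijoins, the freedom to choose which tables are joined no longer contributes to the
leading term.

\begin{thm}\label{thm:equi}
Let $\Phi^==ub\log W+2(u-1)\log m$. For all positive integers $u,m,b$,
\[
\Phi^=-ub(4\log\lambda+15)\ \le\ V^=(u,m,b)\ \le\ \Phi^=+ub(3\log\lambda+20).
\]
\end{thm}

\begin{proof}
Suppose that $N=ubx$ points are shattered, where we may assume $x\ge2$. By
Lemma~\ref{lem:selcount} and the second part of Lemma~\ref{lem:joincount},
$2^N\le(32Wx)^{ub}(8mbx)^{2(u-1)}$. As $\frac2b\log(8b)\le6$, this gives
$x\le\Phi^=/(ub)+11+3\log x$. By~\eqref{eq:simple} we have $x\le7\lambda$, and the upper
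bound follows.

If $m\le3$, then $2(u-1)\log m\le4u$ and Lemma~\ref{lem:sellow} already gives the lower
bound. Let $m\ge4$. Apply Lemma~\ref{lem:sellow} to the first $\lceil m/2\rceil\ge2$
columns of the tables, and put $0$ in the other columns. This leaves $\beta$ unchanged and
decreases $W$ by a factor of at most $2$, so we get a set $A$ with
$|A|\ge ub(\log W-4\log\lambda-9)$.

Let $P'$ and $P''$ be disjoint sets of size $t=\lfloor\log m\rfloor-2$. Each table has at
least $2^{t+1}$ unused columns. Name $2^{t+1}$ of them $R_G$, for $G\subseteq P'$, and
$L_F$, for $F\subseteq P''$. Let $B$ have one point for each
$(g,p)\in[u-1]\times(P'\cup P'')$. At this point $\Tab_g.R_G=1$ if $p\in G$,
$\Tab_{g+1}.L_F=1$ if $p\in F$, and all other entries are $0$.

The equality $\Tab_g.R_G=\Tab_{g+1}.L_F$ holds on all of $A$, and on $B$ it fails exactly
at the points $(g,p)$ with $p\in G\cup F$. The formulas $\psi_i$ are false on $B$, since
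they read only columns that vanish there. So $A\cup B$ is shattered, and
$|B|=2(u-1)t\ge2(u-1)\log m-6u$.
\end{proof}

For small $W$ the lower bounds above can be negative, but the order of magnitude is still
determined.

\begin{corol}\label{cor:order}
For all $u,m,b$, both $V(u,m,b)$ and $V^=(u,m,b)$ are $\Theta(ub\log2W)$, with absolute
constants. The same holds for the subclass of queries without join conditions.
\end{corol}

\begin{proof}
The upper bound is~\eqref{eq:simple}. Lemma~\ref{lem:sellow} gives the lower bound when $W$
exceeds an absolute constant. Otherwise it suffices to shatter $ub$ points. For
$(i,j)\in[u]\times[b]$ take the point with entry $j$ in the first column $C$ of $\Tab_i$ and
$0$ elsewhere. The clause $\Tab_i.C\ne j$ rejects this point alone, so conjunctions of such
clauses reject any subset.
\end{proof}

The statement of~\eqref{eq:old} in~\cite{RACZU} describes $m$ as the number of columns
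involved in a selection. If different queries may choose these columns differently from
wider tables, then no bound in terms of $u,m,b$ alone is possible. The dependence on the
width is as follows.

\begin{corol}\label{cor:wide}
Let the tables have $M$ columns, let each predicate mention at most $m\le\min(b,M)$ of them,
and let the joins use any columns. The largest VC-dimension of this class is
$\Theta(ub\log2W+um\log(2M/m))$.
\end{corol}

\begin{proof}
Inequality~\eqref{eq:count} becomes $2^N\le(eM/m)^{um}(32Wx)^{ub}(9uM^2)^{u-1}$. The upper
bound follows from $\log x\le x/2+1$ and $\log M\le m\log(2M/m)$.

For the lower bound put $t=\lfloor\log(M/m)\rfloor$, and choose $m$ disjoint blocks of $2^t$
columns in each table. For each block take $t$ points that vanish outside it, such that the
columns of the block are the indicators of all subsets of these points. One clause per block
then shatters $umt$ points. Since $um\log(2M/m)\le umt+2ub$, Corol.~\ref{cor:order} completes
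the proof.
\end{proof}

One may also charge two clauses for a selection by ``$=$'' or ``$\ne$'', as is done
in~\cite[Sect.~4.1]{RACZU}. For $b\ge2$ the resulting class lies between
$Q_{u,m,\lfloor b/2\rfloor}$ and $Q_{u,m,b}$. Our upper bounds and Corol.~\ref{cor:order}
therefore apply to it, although we do not claim the same leading constant. If $b$ counts
binary connectives instead of clauses, replace $b$ by $b+1$.

\section{Estimating Query Selectivity}\label{sec:sel}
We now turn the bound into a sample size and show that this size cannot be reduced.

\subsection{The general scheme}
A \emph{sampling estimator of size $s$} receives the sizes of the tables and $s$ tuples from
each table, all drawn independently and uniformly with replacement. It may process them in any
way, and it returns an estimate for every query in $Q_{u,m,b}$. It is
\emph{$(\varepsilon,\delta)$-accurate} if on every database, with probability at least
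$1-\delta$, all its estimates are within $\varepsilon$ of the true selectivities.

The estimator of~\cite{RACZU} combines the $j$th draws from the $u$ tables into one point, for
each $j\in[s]$, and reports the fraction of these points in the output. The points are
independent and uniform in $X$. By Thm.~\ref{thm:approx} and~\eqref{eq:simple}, this estimator
is $(\varepsilon,\delta)$-accurate once
\begin{equation}\label{eq:size}
s\ge\frac{c_0}{\varepsilon^2}\Bigl(7ub\log4W+\log\frac1\delta\Bigr).
\end{equation}

\subsection{Optimality of the sample size}
One might hope to do better, for instance by using all $s^u$ combinations of the sampled
tuples. We show that in the worst case no estimator gains more than a constant factor.

Call distinct tuples $\rho_0$ and $\rho_{j,a}$, for $j\in[n]$ and $a\in[h]$, an
\emph{$(n,h)$-system} if for all $a_1,\dots,a_n\in[h]$ some predicate of size at most $b$ rejects
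$\rho_{1,a_1},\dots,\rho_{n,a_n}$ and accepts the other tuples of the system.

\begin{lemma}\label{lem:fano}
Suppose that an $(n,h)$-system exists, with $n\ge1$, $h$ even, and $2\le h\le2u$. If
$0<\varepsilon\le1/100$ and $0<\delta\le1/8$, every $(\varepsilon,\delta)$-accurate estimator has
size $\Omega(\varepsilon^{-2}(un\log h+\log\frac1\delta))$.
\end{lemma}

\begin{proof}
Put $\ell=un$. Let $\mathcal C\subseteq[h]^{[u]\times[n]}$ be a maximal set of words with
pairwise Hamming distance at least $\ell/4$. The binary entropy of $1/4$ is less than $0.82$, so a
Hamming ball of radius $\ell/4$ contains at most $2^{0.82\ell}(h-1)^{\ell/4}$ words. Considering
$h=2$ and $h\ge4$ separately, we get
\[
\log|\mathcal C|\ge\ell\bigl(\log h-\tfrac14\log(h-1)-0.82\bigr)\ge\tfrac16\,\ell\log h .
\]
In particular $|\mathcal C|\ge2$.

Fix a rational $\gamma\in(64\varepsilon,65\varepsilon]$, so that $\gamma<1$, and let
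$w=1/(4\ell)$. For $\theta\in\mathcal C$ define a database $\Db_\theta$ as follows. In $\Tab_i$,
copies of $\rho_{j,a}$ make up a fraction $(1+\gamma)w$ of the table if $a=\theta_{ij}$, and a
fraction $w$ otherwise. These fractions sum to $(h+\gamma)/(4u)\le3/4$, and the rest of the table
consists of copies of $\rho_0$. All fractions are rational, so we can give all the tables of all
the databases the same size.

For $\eta\in\mathcal C$ let $q_\eta$ be the query without join conditions that rejects in each
$\Tab_i$ exactly the tuples $\rho_{j,\eta_{ij}}$, $j\in[n]$. Put $f=1-(1+\gamma)/(4u)$ and
$d_i=|\{j:\eta_{ij}\ne\theta_{ij}\}|$. The selectivity of $q_\eta$ on $\Db_\theta$ is
$\prod_i(f+\gamma wd_i)$. It equals $f^u$ if $\eta=\theta$. Otherwise, since
$f^{u-1}\ge(1-\frac1{2u})^{u-1}\ge\frac12$, it is at least
\[
f^u+f^{u-1}\gamma w\sum_id_i\ge f^u+\frac\gamma{32}>f^u+2\varepsilon .
\]
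An accurate estimator thus identifies $\theta$ with probability at least $1-\delta$, as the only
$\eta\in\mathcal C$ whose estimate is at most $f^u+\varepsilon$.

Let $\mu_\theta$ be the law of the whole sample under $\Db_\theta$. Each position $(i,j)$ at which
$\theta$ and $\eta$ differ exchanges the probabilities $w$ and $(1+\gamma)w$ of two tuples of
$\Tab_i$. It contributes $w\gamma\ln(1+\gamma)\le w\gamma^2$ to the Kullback--Leibler divergence of
one draw from that table. By independence,
\[
\mathrm{KL}(\mu_\theta\|\mu_\eta)\le s\ell w\gamma^2=s\gamma^2/4=:\kappa .
\]
We use two standard inequalities~\cite[Chap.~2]{Tsy}. If laws indexed by $\mathcal C$ have pairwise
divergences at most $\kappa$, and each is identified with error probability at most $\delta$, then
\[
2\delta\ge\tfrac12e^{-\kappa}\quad\text{(Bretagnolle--Huber)},\qquad
\kappa+\ln2\ge(1-\delta)\ln|\mathcal C|\quad\text{(Fano)}.
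\]
The first gives $\kappa\ge\ln\frac1{4\delta}\ge\max(\ln2,\frac13\ln\frac1\delta)$. The second then
gives $2\kappa\ge\frac78\ln|\mathcal C|$. As $s=4\kappa/\gamma^2$, the lemma follows.
\end{proof}

\begin{thm}\label{thm:sample}
For all $u,m,b$, all $0<\varepsilon\le1/100$, and all $0<\delta\le1/8$, the smallest size of an
$(\varepsilon,\delta)$-accurate sampling estimator is
\[
\Theta\Bigl(\frac{ub\log2W+\log(1/\delta)}{\varepsilon^2}\Bigr),
\]
with absolute constants. The same holds for $Q^=_{u,m,b}$.
\end{thm}

\begin{proof}
The upper bound is~\eqref{eq:size}. For the lower bound we apply Lemma~\ref{lem:fano} twice; its
proof uses no join conditions, so it covers both classes.

Any $2ub+1$ tuples with distinct values in the first column form a $(b,2u)$-system, by means of
conjunctions of $b$ clauses with the operator ``$\ne$''. Hence
$s=\Omega(\varepsilon^{-2}(ub\log2u+\log\frac1\delta))$.

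Next let $d=V(1,m,b)$, which is $\Theta(b\log(2m\beta))$ by Corol.~\ref{cor:order}. If $d\ge3$, a
shattered set of $d$ tuples contains an $(n,2)$-system with $n=\lfloor(d-1)/2\rfloor\ge d/4$. Hence
$s=\Omega(\varepsilon^{-2}ud)$. If $d\le2$, this estimate follows from the previous one. Averaging
the two estimates and using $\log2u+\log(2m\beta)\ge\log2W$ completes the proof.
\end{proof}

\section{Conclusions}\label{sec:concl}
The worst-case VC-dimension of select-join queries is asymptotic to $ub\log W+(u-1)\log(um^2)$, and
to $ub\log W+2(u-1)\log m$ for equijoins. It is nearly linear in the total number of clauses and
only logarithmic in the number of columns. With the sample size~\eqref{eq:size}, the estimator of
Riondato et al.\ is optimal up to a constant factor among sampling estimators.

Three finer questions remain open. Our bounds differ by a term of order $ub\log\log4W$, and we have
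not determined the second-order term. When $m=1$, $u$ is fixed, and $b$ grows, $W$ stays bounded and
we obtain the order but not the leading constant. Finally, we do not know the leading constant when
the selections may use only inequalities.

\end{document}
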